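\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prot}{\textsc{Pro}\textsuperscript{2}}
\newcommand{\Lmix}{L_{\mathrm{mix}}}

\title{Few-shot Adaptation Up to the Optimal Noise Level\\ by Mixing Source and Target Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MixPro adapts a pretrained model by fitting a linear probe to mixtures of many source embeddings with $m$ target embeddings. Its guarantee for domain generalization is an upper bound in three dimensions with vanishing noise. We determine its target loss up to a factor $1+o(1)$, for every dimension $d$ and every total noise variance $\sigma^2$. We also compute the exact minimax risk of the problem. For $m\ll d$, MixPro tolerates noise up to $\sigma^2\approx m$, whereas learning remains possible up to $\sigma^2\approx\sqrt{md}$. We close this gap by randomly perturbing the weight of the source embedding in each mixture. The same perturbation does not close it for any weighted pooling of the two datasets. Finally, we extend the loss formula to general feature distributions, and the upper bound for MixPro to targets satisfying only a fourth-moment condition.
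\end{abstract}

\section{Introduction}

A model deployed in a new domain often has to be adapted with a handful of labels. Retraining the last layer on these examples alone, as in DFR \cite{dfr}, is sensitive to their noise. \prot\ \cite{pro2} first projects the embeddings onto directions chosen from the source, and may discard a feature that the target needs.

Xue et al.\ \cite{xue} proposed MixPro, which trains the last layer on combinations of source and target embeddings from the same class. Their main theorem concerns a model in $\R^3$ with noise level $\sigma=o(1)$. It states that \prot\ has target loss at least $0.5-o(1)$, while MixPro has loss at most $(\sigma+O(\sqrt{\log m/m}))^2$. In three dimensions, however, a few target examples already determine a perfect probe. Few-shot adaptation becomes difficult when the noise is large and spread over many coordinates. Xue et al.\ study that version of the model by simulation.

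We analyze it for all $d$ and $\sigma$. First, the loss of MixPro equals an explicit quantity up to a relative error $O(\sqrt{\log m/m})$. This quantity has order
\[
\min\{1,\ \sigma^2/d+\sigma^4/m^2\}.
\]
Second, we find the exact minimax risk among all learners that return a linear probe. For $m\ll d$ it has order $2^{-m}+\min\{1,\sigma^4/(dm)\}$, so MixPro leaves a polynomial gap.

We then show that mixing can reach the optimal noise threshold. Our method, JitMix, multiplies the source weight by a random factor close to one. For $1\ll m\ll d$, its loss vanishes when $\sigma^2\ll\sqrt{md}$, and no predictor, linear or not, succeeds when $\sigma^2\gg\sqrt{md}$. For example, at $\sigma^2=\sqrt d$ it has loss $O(d^{-1/2}+\log m/m)$. At the same noise level, MixPro, DFR and weighted pooling need order $\sqrt d$ examples to improve on $1/2$ by a constant.

\section{Related Work}

\textbf{Few-shot adaptation by mixing.} The closest work is \cite{xue}, from which we take the algorithm, the data model and the infinite-source setting. Besides the theorem above, that paper derives a limiting loss for subpopulation shift when $m/d\to0$. Our Theorem~\ref{thm:formula} covers both of its case studies. Mixing within a class and across domains also appears in \cite{lisa}. Blending few-shot class prototypes with prior prototypes is analyzed as shrinkage in \cite{goswami,li}.

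\textbf{Pooled and ridge regression.} Precise risk formulas are known for ridge regression \cite{dw,cm} and for ridge regression on pooled domains with a common regression function \cite{wu}. Our formula uses the standard resolvent method behind such results. Our fourth-moment bound uses the small-ball method \cite{km}.

\textbf{Correcting implicit shrinkage.} Many weak noise coordinates act like a ridge penalty. In a single domain this can be offset by a negative penalty \cite{kobak,tb,zhao} or by scaling up the interpolator \cite{freeman}; see also \cite{ranade}. In particular, terms of the forms $\sigma^4/m^2$ and $\sigma^4/(dm)$ already occur in the spiked-covariance upper bounds of \cite{tb}. We owe the idea of inflating the fit to this literature. Here it is produced by mixing, and the guarantee survives any invertible linear change of the embedding. No target-only method has that property (Theorem~\ref{thm:fail}). The equivalence between injected noise and a penalty is classical \cite{bishop}, and multiplicative noise was combined with Mixup in \cite{lim}.

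\section{Problem Formulation}

An example consists of an embedding $z\in\R^d$ and a uniform label $y\in\{-1,1\}$. As in both models of \cite{xue}, the signed embedding $x=yz$ is independent of $y$. A probe $w$ has source and target losses
\[
L_S(w)=\E_S(1-w^\top x)^2,\qquad L_T(w)=\E_T(1-w^\top x)^2 .
\]
Let $\mu,\Sigma,S$ be the mean, covariance and second-moment matrix of $x$ in the source. Let $\nu,T$ be its mean and second-moment matrix in the target.

The source sample is infinite, so the source distribution is known. We observe $m/2$ target examples per class, with i.i.d.\ signed embeddings $x_1,\dots,x_m$.

We write $|\cdot|$ for the Euclidean norm. The constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the parameters $\epsilon$ and $K$ introduced below. ``W.h.p.'' means with probability at least $1-C/m$.

\section{JitMix (Jitter \& Mix): Few-shot Adaptation with Noisy Embeddings}

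\textbf{The obstacle.} Suppose a probe learns a new feature by averaging target examples. Each training example then correlates with its own noise in that average, which adds about $\sigma^2/m$ to its score. If training scores are held near $1$, the new feature can receive weight only about $m/\sigma^2$.

\textbf{Key idea.} Let $s$ be the target weight and $t=1-s$. Mixing fits the target scores $w^\top x_j$ to the effective label $(1-t\,w^\top\mu)/s$. If the source score $w^\top\mu$ equals $1$, this label is also $1$. If the source score is slightly smaller and $s$ is small, the label becomes large. A little noise in the source weight lowers the source score by the required amount.

\textbf{Formal description.} Pair each source embedding $z^S$ with a random target example $z^T$ of the same class, and form
\[
t(1+\sqrt\eta\,g)\,z^S+s\,z^T,\qquad g\sim\mathcal N(0,1),
\]
with a fresh $g$ for each pair. Training with squared loss and weight decay $\lambda\ge0$ minimizes
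\begin{equation}\label{eq:F}
F(w)=\frac1m\sum_{j=1}^m(1-t\,w^\top\mu-s\,w^\top x_j)^2+t^2w^\top(\Sigma+\eta S)w+\lambda|w|^2 .
\end{equation}
Let $\hat w$ be the minimizer of least norm. MixPro is the case $\eta=0$, and DFR is the case $s=1$.

\textbf{Mixing vs pooling.} By \emph{weighted pooling} we mean the least-norm minimizer of
\begin{equation}\label{eq:pool}
\alpha_0\,\E_S\big(1-(1+\sqrt\eta\,g)w^\top x\big)^2+\sum_{j=1}^m\alpha_j(1-w^\top x_j)^2+\lambda|w|^2 ,
\end{equation}
with arbitrary weights $\alpha_j\ge0$. Here the target labels stay at $1$ for every $\eta$.

\section{Theoretical Analysis}

We begin with the domain generalization model and then relax its distributional assumptions. All proofs are in Appendix~\ref{app}.

\subsection{A case study of domain generalization: the optimal noise threshold}\label{sec:dg}

Let $d\ge3$, $p=d-2$ and $\tau^2=\sigma^2/p$. For orthonormal $v_1,v_2,v_3$, let $x=v+\xi$ with independent terms:
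\begin{align*}
\text{source:}&\quad v\text{ uniform on }\{v_1,v_2\},\quad \xi\sim\mathcal N\big(0,\tau^2(I-v_1v_1^\top-v_2v_2^\top)\big),\\
\text{target:}&\quad v\text{ uniform on }\{v_2,v_3\},\quad \xi\sim\mathcal N\big(0,\tau^2(I-v_2v_2^\top-v_3v_3^\top)\big).
\end{align*}
The case $d=3$ is the model of \cite[Theorem 5.1]{xue}, and general $d$ is the model of their Appendix~B.5. With $w_i=v_i^\top w$,
\begin{equation}\label{eq:LT}
L_T(w)=\tfrac12(1-w_2)^2+\tfrac12(1-w_3)^2+\tau^2(|w|^2-w_2^2-w_3^2).
\end{equation}
A probe that misses $v_3$ therefore has loss at least $1/2$.

A \emph{learner} knows $d$, $\sigma$, the source distribution and the target sample. Let $\mathcal R(d,\sigma,m)$ be the least expected target loss, in the worst case over $(v_1,v_2,v_3)$, among learners returning a linear probe. Our main theorem compares both forms of mixing with this benchmark.

\begin{theorem}\label{thm:main}
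Let $d\ge3$ and $\sigma>0$ be arbitrary.

\noindent(1) Let $\eta=\lambda=0$ and $s\in[\epsilon,1-\epsilon]$. With the deterministic $\bar L$ defined in \eqref{eq:Lbar}, MixPro satisfies w.h.p.
\[
L_T(\hat w)=\Big(1+O\Big(\sqrt{\tfrac{\log m}{m}}\Big)\Big)\bar L,
\qquad \bar L\asymp\min\Big\{1,\frac{\sigma^2}{p}+\frac{\sigma^4}{m^2}\Big\}.
\]
(2) Suppose $\sigma^2/p+\sigma^4/(pm)\le1$. With $s=\frac12\sqrt{m/(m+p)}$, $\eta=2\tau^2/s$ and $\lambda=0$, JitMix satisfies w.h.p.
\[
L_T(\hat w)\lesssim\frac{\sigma^2}{p}+\frac{\sigma^4}{pm}+\frac{\log m}{m}\min\Big\{1,\frac{\sigma^4}{m^2}\Big\}.
\]
(3) Let $N\sim\mathrm{Bin}(m,\frac12)$ and $X=\tau^4\chi^2_{(p-m)_+}/N$, with an independent chi-square variable. Reading the ratio below as $1/2$ when $N=0$,
\[
\mathcal R(d,\sigma,m)=\E\frac{X}{1+2X}\asymp2^{-m}+\min\Big\{1,\frac{\sigma^4(p-m)_+}{p^2m}\Big\}.
\]
If $4\le m\le p/2$, even a learner returning an arbitrary nonlinear predictor has worst-case expected squared loss at least $\frac12-4\sqrt{pm}/\sigma^2$.
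\end{theorem}

\textbf{The three-dimensional case.} For $d=3$ and $\sigma\to0$, part (1) gives $L_T(\hat w)=\sigma^2(1+O(\sigma^2+\sqrt{\log m/m}))$. The additive sampling error in \cite{xue} becomes a relative one, and the estimate becomes two-sided. The minimax risk is exactly $2^{-m-1}$ for every $\sigma$.

\textbf{Optimality of JitMix.} Let $m\to\infty$ with $m\le p/2$. By (2) and (3), the loss of JitMix vanishes whenever the minimax risk does, namely when $\sigma^2=o(\sqrt{pm})$. If also $\sigma^2\ge m+\sqrt{p\log m}$, the bound in (2) is within a constant factor of the minimax risk.

\textbf{The need for both mixing and jitter.} The next theorem shows that tuning the earlier methods does not reach this threshold.

\begin{theorem}\label{thm:fail}
Let $m\le p/25$. With probability at least $1-Ce^{-cm}$, statements (1) and (2) hold simultaneously for all hyperparameters.

\noindent(1) For $s\in[0,1]$ and $\eta,\lambda\ge0$, the probe \eqref{eq:F} has $L_T(\hat w)\ge\frac12-C\sqrt{m/\sigma^2+\eta mp/\sigma^4}$.

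\noindent(2) Every weighted pooling probe \eqref{eq:pool} has target loss at least $\frac12-Cm/\sigma^2$.

\noindent The following bounds hold in expectation.

\noindent(3) Let $V$ be any subspace of dimension $d'\le p/2-2$ chosen from the source distribution. If $v_3$ is uniform among unit vectors orthogonal to $v_1,v_2$, then $\E\min_{w\in V}L_T(w)\ge\frac12-d'/(2\sigma^2)$.

\noindent(4) Suppose both domains are transformed by one unknown invertible matrix. Every learner that returns a linear probe using target data alone has worst-case expected loss at least $1/2$. Parts (1) and (2) of Theorem~\ref{thm:main} are unaffected by this transformation.
\end{theorem}

\subsection{General features: a formula for the loss}

Mixing can hide an error in the target mean score behind an opposite error in the source mean score. To measure this, let $\Lmix(w)=\E(1-w^\top(tx^S+sx^T))^2$ for independent source and target draws. Let $\Gamma$ be the least constant such that $L_T\le\Gamma\Lmix$ for all probes.

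Write $\mathrm{sd}_S,\mathrm{sd}_T$ for the standard deviations of $w^\top x$ in the two domains. With $b=1-w^\top(t\mu+s\nu)$,
\[
\Lmix=t^2\mathrm{sd}_S^2+s^2\mathrm{sd}_T^2+b^2,\qquad
L_T=\mathrm{sd}_T^2+(b+t\,w^\top(\mu-\nu))^2 .
\]
Hence $\Gamma\le(2+2H^2)/s^2$ whenever $|w^\top(\mu-\nu)|\le H(\mathrm{sd}_S+\mathrm{sd}_T)$ for all $w$. In Section~\ref{sec:dg} the shared feature gives $H=1$, since $|w_1-w_3|\le|w_1-w_2|+|w_2-w_3|$.

Now let $x=(h,\xi)$ in both domains, where $h\in\R^k$ and $\xi\sim\mathcal N(0,\tau^2I_{d-k})$ is independent of $h$, with $\tau>0$. The source law of $h$ is arbitrary, with mean $\mu_h$, covariance $\Sigma_h$ and second moment $S_h$. In the target, assume $\|f\|_{\psi_2}\le K\|f\|_{L^2}$ for every affine function $f$ of $h$. Define
\[
\gamma=\frac{d-k}{m},\quad \Lambda=t^2(1+\eta)\tau^2+\lambda,\quad
\kappa=\frac{s^2\tau^2}{\Lambda},\quad A=t^2(\Sigma_h+\eta S_h)+\lambda I .
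\]
Let $q\in(0,1]$ solve $q(1+\kappa(\gamma-1+q))=1$, and put $\omega=q(1-q)/(1+\kappa q^2)$. Let $\bar u$ minimize
\[
J(u)=q\,r(u)+u^\top Au,\qquad r(u)=\E_T(1-t\,u^\top\mu_h-s\,u^\top h)^2 .
\]
Identifying $u$ with the probe $(u,0)$, set
\begin{equation}\label{eq:Lbar}
\bar r=r(\bar u),\qquad \bar L=L_T(\bar u)+\frac{\tau^2}{\Lambda}\,\omega\,\bar r .
\end{equation}

\begin{theorem}\label{thm:formula}
Let $0<s\le1-\epsilon$ and $\eta,\lambda\ge0$. Suppose $\Gamma<\infty$ and $\delta=\sqrt{(k+\log m)/m}\le c$. Then, for every $d\ge k$ and $\tau>0$, w.h.p.
\[
|L_T(\hat w)-\bar L|\le C\delta\big(\bar L+(1+\Gamma)\bar r\big).
\]
\end{theorem}

Thus a small target sample multiplies the source penalty by $1/q$ and adds a cost for fitted noise. In the subpopulation model of \cite{xue}, $\eta=0$, $\gamma\to\infty$ and $\tau\to0$. There $q$ tends to $\lambda/(\lambda+s^2\tau^2\gamma)$ and the second term of \eqref{eq:Lbar} vanishes, which recovers their Theorem~5.3.

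\subsection{Beyond Gaussian noise}

An upper bound for MixPro needs neither Gaussian noise nor independence between noise and features. Suppose $S$ is invertible, and let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $S^{-1/2}TS^{-1/2}$.

\begin{theorem}\label{thm:general}
Suppose $\E_Tf^4\le K(\E_Tf^2)^2$ for every affine function $f$ of $x$. Let $\eta=\lambda=0$, $s\in[\epsilon,1-\epsilon]$ and $\Gamma<\infty$. Then w.h.p.
\[
L_T(\hat w)\le C\,\Gamma\Big(1+\frac1m\sum_{i>cm}\rho_i\Big)\min_w\{L_S(w)+L_T(w)\}.
\]
\end{theorem}

The top $cm$ eigenvalues do not enter the sum, so that many target directions may be arbitrarily faint in the source. The factor $\Gamma$ cannot be dropped. Take source $x=(1,\tau g)$ and target $x=(0,1)$. The probe $(1,1)$ has total loss $\tau^2$, yet MixPro returns $(1/t,0)$, whose target loss is $1$.

\section{Conclusion}

In the high-dimensional domain generalization model, MixPro tolerates noise variance up to order $m$. Jittering the source weight raises this to $\sqrt{md}$, which is the limit for every learner.

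These results concern squared loss and an infinite source sample, and we have run no experiments. The tuning of JitMix uses $\sigma$. At low noise its bound exceeds the minimax risk, which we attain only with a rule specific to the model. The lower bounds for MixPro and pooling apply to the fitted probes themselves, without later rescaling.

\appendix
\section{Theoretical Analysis}\label{app}

We use three standard facts, valid for every $a>0$.
\begin{itemize}
\item[(F1)] The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\le n_2$, lie within $\sqrt{n_1}+a$ of $\sqrt{n_2}$ with probability at least $1-2e^{-a^2/2}$ \cite[Corollary 5.35]{ver}.
\item[(F2)] If $g\sim\mathcal N(0,I_D)$ and $0\preceq R\preceq I$, then $|g^\top Rg-\tr R|\le2\sqrt{Da}+2a$ with probability at least $1-2e^{-a}$ \cite[Lemma 1]{lm}.
\item[(F3)] Take $m$ i.i.d.\ vectors in $\R^k$ with second moment $I$ and sub-Gaussian norm at most $K$. Put $b=C(\sqrt k+a)/\sqrt m$. With probability at least $1-2e^{-a^2}$, their empirical second moment is within $\max(b,b^2)$ of $I$ in operator norm \cite[Theorem 5.39 and Remark 5.40]{ver}.
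\end{itemize}

\subsection{Proof of Theorem \ref{thm:formula}}

The equation defining $q$ is equivalent to $1/q=1+\kappa\gamma/(1+\kappa q)$. Since $\kappa\le\epsilon^{-2}$,
\begin{equation}\label{eq:q}
q\asymp(1+\kappa\gamma)^{-1},\qquad q\kappa(1+\gamma)\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:res}
Let $G$ be an $m\times(d-k)$ standard Gaussian matrix and $Q=(I+\kappa GG^\top/m)^{-1}$. Fix a subspace $V\subset\R^m$ of dimension at most $k+1$. W.h.p., every unit vector $v\in V$ satisfies
\[
v^\top Qv=q+O(\delta q),\qquad v^\top(Q-Q^2)v=\omega+O(\delta q).
\]
\end{lemma}

\begin{proof}
If $d=k$, then $Q=I$, $q=1$ and $\omega=0$. Otherwise (F1) gives $GG^\top/m\succeq(\sqrt\gamma-2)_+^2I$ w.h.p., so $\|Q\|\lesssim q$.

Fix a unit vector $v$. Put $g=G^\top v$ and $R=(I+\kappa G^\top(I-vv^\top)G/m)^{-1}$. These are independent. The Schur complement formula, and then the operator $-\kappa\,\partial_\kappa$, give
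\begin{equation}\label{eq:schur}
v^\top Qv=\frac1{1+\kappa g^\top Rg/m},\qquad
v^\top(Q-Q^2)v=(v^\top Qv)^2\,\frac{\kappa g^\top R^2g}{m}.
\end{equation}
Let $q_i=\tr Q^i/m$ for $i=1,2$. Rank-one interlacing gives $|\tr R^i-m(\gamma-1+q_i)|\le1$. Apply (F2) with $a=C(k+\log m)$. W.h.p.,
\[
g^\top R^ig/m=\gamma-1+q_i+O(\delta(1+\gamma))
\]
simultaneously for all coordinate vectors $v$ and all $v$ in a $1/4$-net of the unit sphere of $V$. The net has at most $9^{k+1}$ points.

For these vectors, \eqref{eq:q} and \eqref{eq:schur} yield
\[
(v^\top Qv)\big(1+\kappa(\gamma-1+q_1)\big)=1+O(\delta).
\]
Averaging over coordinate vectors gives $\phi(q_1)=1+O(\delta)$, where $\phi(x)=x(1+\kappa(\gamma-1+x))$. The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(q)=1$. Hence $|q_1/q-1|\le|\phi(q_1)-1|=O(\delta)$, and $v^\top Qv=q(1+O(\delta))$.

Put $\omega_1=q_1-q_2$. Since $\kappa q(\gamma-1+q)=1-q$, the second identity in \eqref{eq:schur} becomes
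\[
v^\top(Q-Q^2)v=q(1-q)-\kappa q^2\omega_1+O(\delta q).
\]
Averaging gives $\omega_1=\omega+O(\delta q)$. Substituting this back proves the second claim on the net. Finally, the norm of a symmetric form is at most twice its largest absolute value on a $1/4$-net.
\end{proof}

\textbf{Eliminating the noise coordinates.} For an affine function $f$ of $h$, let $\|f\|$ be its target $L^2$ norm and let $\vec f=(f(h_j))_{j\le m}/\sqrt m$. Define
\[
\ell_u=t\,u^\top\mu_h+s\,u^\top h,\qquad f_u=1-\ell_u .
\]
Write $w=(u,b)$, and let $\tau G$ collect the target noise vectors. Then
\[
F(w)=|\vec f_u-s\tau Gb/\sqrt m|^2+u^\top Au+\Lambda|b|^2 .
\]
The best $b$ is $s\tau G^\top Q\vec f_u/(\Lambda\sqrt m)$. Put $B(f,f')=\vec f^{\,\top}Q\vec f'$. The first block $\hat u$ of $\hat w$ therefore minimizes $B(f_u,f_u)+u^\top Au$, and
\begin{equation}\label{eq:split}
L_T(\hat w)=L_T(\hat u)+\frac{\tau^2}{\Lambda}\,\vec f_{\hat u}^{\,\top}(Q-Q^2)\vec f_{\hat u}.
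\end{equation}

Apply (F3) to an orthonormal basis of the affine functions. W.h.p., $|\vec f|^2=(1+O(\delta))\|f\|^2$ for all such $f$. Conditionally on the $h_j$, apply Lemma~\ref{lem:res} to $V=\{\vec f\}$. Together these give
\begin{equation}\label{eq:B}
|B(f,f')-q\langle f,f'\rangle|\le C\delta q\|f\|\|f'\|.
\end{equation}
The normal equations are $B(f_{\hat u},\ell_a)=a^\top A\hat u$ for all $a\in\R^k$. Thus, for any $u^\circ$ and $\Delta=\hat u-u^\circ$,
\begin{equation}\label{eq:normal}
B(\ell_\Delta,\ell_a)+a^\top A\Delta=-\tfrac12a^\top\nabla J(u^\circ)+O\big(\delta q\|f_{u^\circ}\|\|\ell_a\|\big).
\end{equation}

\textbf{Comparing the minimizers.} Take $u^\circ=\bar u$ and $a=\Delta$. Since $\nabla J(\bar u)=0$ and $q\le1$,
\[
\|\ell_\Delta\|^2+\Delta^\top A\Delta\lesssim\delta^2\bar r .
\]
Comparing quadratic terms in $L_T\le\Gamma\Lmix$ along the ray through $\Delta$ gives $\E_T(\Delta^\top h)^2\lesssim\Gamma\delta^2\bar r$. Consequently $|L_T(\hat u)-L_T(\bar u)|\lesssim\delta(L_T(\bar u)+\Gamma\bar r)$.

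Also $|\vec f_{\hat u}|^2=(1+O(\delta))\bar r$. By Lemma~\ref{lem:res}, the last term of \eqref{eq:split} is $(\tau^2/\Lambda)(\omega+O(\delta))\bar r$. As $\tau^2/\Lambda\le\epsilon^{-2}$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $h$ be the coordinates along $v_1,v_2,v_3$, so that $k=3$. In the target, $h=(\tau g,\frac{1-e}2,\frac{1+e}2)$, where $g$ is standard normal and $e$ is an independent uniform sign. The functions $1,e,g$ are orthonormal and sub-Gaussian, so $K$ is absolute. We have $f_u=c_0+c_1e+c_2g$, where
\[
c_0=1-\tfrac t2(u_1+u_2)-\tfrac s2(u_2+u_3),\quad c_1=\tfrac s2(u_2-u_3),\quad c_2=-s\tau u_1 .
\]
Hence $r(u)=c_0^2+c_1^2+c_2^2$. For $\lambda=0$,
\[
u^\top Au=t^2\big[\tfrac14(u_1-u_2)^2+\tfrac\eta2(u_1^2+u_2^2)+(1+\eta)\tau^2u_3^2\big].
\]

\subsubsection{Analysis of MixPro}

Let $\eta=0$ and $\theta=t^2/q$. By \eqref{eq:q}, $\theta\asymp1+p/m$. Thus
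\[
M:=\min\{1,\tau^2+\theta^2\tau^4\}\asymp\min\{1,\tau^2+\sigma^4/m^2\}.
\]
Since $\Gamma\le4/s^2$, Theorem~\ref{thm:formula} gives part (1) once we show $L_T(\bar u)\asymp M$ and $\bar r\lesssim M$.

\emph{Upper bound.} Both $\bar r$ and $\Lmix(\bar u)$ are at most $J(\bar u)/q\le J(0)/q=1$. Therefore $L_T(\bar u)+\bar r\lesssim1$.

The quadratic part of $J/q$ controls $u_1-u_2$, $u_2-u_3$, a weighted average of the $u_i$, and $\tau u_1$. It is therefore at least $c(|u|^2+\tau^2u_1^2)$. At $u^\circ=(1,1,1)$, half the gradient of $J/q$ is $(s^2\tau^2,0,\theta\tau^2)$. So $\Delta=\bar u-u^\circ$ satisfies
\[
|\Delta|^2+\tau^2\Delta_1^2\lesssim\theta^2\tau^4 .
\]
As $L_T(u^\circ)=\tau^2$ and $r(u^\circ)=s^2\tau^2$, we get $L_T(\bar u)+\bar r\lesssim M$. For $d=3$ we have $q=1$ and $\omega=0$, and the same estimate gives $\bar L=\sigma^2+O(\sigma^4)$ as $\sigma\to0$.

\emph{Lower bound.} The stationarity equations at $\bar u$ imply
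\[
\theta\tau^2\bar u_3=\tfrac s2(c_0+c_1),\qquad
\tfrac{1+t}2c_0=\tfrac s2c_1-s\tau c_2,\qquad
\tfrac\theta4(\bar u_1-\bar u_2)=\tfrac t2c_0+s\tau c_2 .
\]
We may assume that $L_T(\bar u)$ is below a small constant, so that $\bar u_2,\bar u_3\ge1/2$. The first equation gives $\theta\tau^2\lesssim\sqrt{\bar r}\le1$, and in particular $\tau\lesssim1$. Since $c_1^2+c_2^2\le L_T(\bar u)$, the second gives $\bar r\lesssim L_T(\bar u)$. Hence $\theta^2\tau^4\lesssim L_T(\bar u)$.

The third equation gives $|\bar u_1-\bar u_2|\lesssim\sqrt{\bar r}$, which is at most $1/4$ if the small constant is chosen suitably. Then $L_T(\bar u)\ge\tau^2\bar u_1^2\ge\tau^2/16$. This proves part (1).

\subsubsection{Analysis of JitMix}

Now $t\ge1/2$, $\kappa\le4s^2\le1$ and $\kappa\gamma\le1$, so $q\ge1/2$. Moreover,
\[
\tau\le1,\qquad s\eta=2\tau^2,\qquad \eta^2=16\big(\tau^4+\sigma^4/(pm)\big)\le16 .
\]
Take $u^\circ=\beta(1,1,1)$ with $\beta=q/(q+t^2\eta)$. There $(c_0,c_1,c_2)=(1-\beta,0,-s\tau\beta)$, so $\|f_{u^\circ}\|\lesssim\eta+s\tau$. Using $q(1-\beta)=t^2\eta\beta$ and $s\eta=2\tau^2$, direct differentiation gives
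\[
\tfrac12\nabla J(u^\circ)=\beta\tau^2\,(t^2+qs^2,\ 0,\ t^2\eta).
\]

Let $\Delta=\hat u-u^\circ$ and $D^2=\Delta_1^2+\Delta_2^2+(s^2+\tau^2)\Delta_3^2$. We claim that
\[
\|\ell_\Delta\|\lesssim D,\qquad \|\ell_\Delta\|^2+\Delta^\top A\Delta\gtrsim D^2 .
\]
The first bound is immediate. For the second, $A$ controls $\Delta_1-\Delta_2$ and $\tau\Delta_3$. The mean of $\ell_\Delta$ given $e=-1$ is $\Delta_2+\frac t2(\Delta_1-\Delta_2)$, which then controls $\Delta_1$ and $\Delta_2$. The coefficient of $e$ controls $s(\Delta_3-\Delta_2)$, and hence $s\Delta_3$.

Equations \eqref{eq:B} and \eqref{eq:normal} with $a=\Delta$ now give
\[
D\lesssim\tau^2+\eta\tau+\delta(\eta+s\tau)\lesssim\tau+\eta .
\]
Next take $a=(0,0,1)$ in \eqref{eq:normal}, for which $\|\ell_a\|^2=s^2/2$. Moving the terms in $\Delta_1,\Delta_2$ to the right,
\[
(s^2+\tau^2)|\Delta_3|\lesssim sD+\eta\tau^2+\delta s(\eta+s\tau)
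\lesssim s\tau^2+\tau^3+\eta\tau^2+\delta(\tau^2+s^2\tau).
\]
Since $\tau^2/s^2=4(\tau^2+\sigma^2/m)$, this yields
\[
|\Delta_3|\lesssim\tau+\eta+\delta\min\{1,\sigma^2/m\}.
\]
Finally, $1-\beta\lesssim\eta$ gives $L_T(\hat u)\lesssim\tau^2+\eta^2+|\Delta|^2$. The last term of \eqref{eq:split} is at most $4B(f_{\hat u},f_{\hat u})\lesssim\|f_{u^\circ}\|^2+D^2\lesssim\tau^2+\eta^2$. This proves part (2).

\subsubsection{Analysis of arbitrary learners}

\emph{An optimal rule.} The source law determines the set $\{v_1,v_2\}$. Almost surely, $v_2$ is the only member whose inner product with $x_1$ lies in $\{0,1\}$. The values $v_2^\top x_j$ then identify the $N$ examples that carry $v_3$. If $N=0$, return $v_2$, which has loss $1/2$.

Otherwise, project the examples onto the $p$-dimensional space $E=\{v_1,v_2\}^\perp$. Let $U$ be spanned by the projected examples that carry $v_2$ and the differences of those that carry $v_3$. Then $U\perp v_3$ and $\dim U=\min(m-1,p-1)$ almost surely.

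By Gaussianity, given which examples carry $v_3$, the space $U$ is independent of their mean. The component of that mean in $E\cap U^\perp$ is
\[
\bar x=v_3+\zeta,\qquad \zeta\perp v_3,\qquad |\zeta|^2\sim\tau^2\chi^2_{(p-m)_+}/N .
\]
Thus $X=\tau^2|\zeta|^2=\tau^2(|\bar x|^2-1)$ is observable and has the stated law. For $w=w_1v_1+w_2v_2+\alpha\bar x+u$ with $u\in U$, equation \eqref{eq:LT} gives
\begin{equation}\label{eq:opt}
L_T(w)\ge\tfrac12(1-\alpha)^2+\alpha^2X\ge\frac{X}{1+2X}.
\end{equation}
The probe $v_2+\bar x/(1+2X)$ attains equality.

\emph{Lower bound for linear probes.} Fix $v_1,v_2$ and draw $v_3$ uniformly from the unit sphere of $E$. The joint law of $v_3$ and the sample is invariant under orthogonal maps of $E$. The posterior of $v_3$ is therefore invariant under those maps that fix the sample.

Let $R$ be the identity on the span of $v_1,v_2$ and the sample, and minus the identity on its orthogonal complement. For any output $w$, the losses $L_T(w)$ and $L_T(Rw)$ have the same posterior law. By convexity, their average is at least $L_T((w+Rw)/2)$. If $N\ge1$, this is at least $X/(1+2X)$ by \eqref{eq:opt}. If $N=0$, the span is orthogonal to $v_3$, so it is at least $1/2$.

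This proves the exact formula. It also shows that the loss is at least $X/(1+2X)$ with posterior probability at least $1/2$. The stated order follows from $\Pr(N=0)=2^{-m}$, $\E[N^{-1};N\ge1]\le4/m$ and $N\le m$, because a chi-square variable is at least half its mean with probability bounded below.

\emph{Nonlinear predictors.} Keep the same prior and consider a test example carrying $v_3$. Let $P_+,P_-$ be the laws of its embedding $z$ under the two labels, given the sample. The least conditional squared loss is
\[
\int\frac{2\,dP_+\,dP_-}{dP_++dP_-}\ge1-\mathrm{TV}(P_+,P_-).
\]
If $N=0$, the posterior is symmetric under $v_3\mapsto-v_3$, so $P_+=P_-$. In this case set $X=\infty$.

Suppose $N\ge1$. The components of $z$ in $U$ and along $v_1$ are independent symmetric noise. Let $z'$ be its component in $E\cap U^\perp$. Under either label, the law of $z'$ is invariant under orthogonal maps fixing $\bar x$. Hence $\bar x^\top z'$ and $|z'|^2$ are sufficient for the label. They satisfy
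\[
\bar x^\top z'=y(1+\sqrt X\,g),\qquad |z'|^2=1+\tau^2(g^2+Y),
\]
with independent $g\sim\mathcal N(0,1)$ and $Y\sim\chi^2_{p-m-1}$.

Put $b=X^{-1/2}$. After a common affine change of variables, the two laws are those of $(g,g^2+Y)$ and $(g-2b,g^2+Y)$. Since $p-m-1\ge2$, the density of $Y$ is unimodal and at most $1/2$. Shifting $Y$ by $a$ thus changes its law by at most $|a|/2$ in total variation. Comparing both laws with that of $(g-2b,(g-2b)^2+Y)$ gives, for $b\le1$,
\[
\mathrm{TV}(P_+,P_-)\le b+\tfrac12\E|g^2-(g-2b)^2|\le5b .
\]
The bound $5b$ is trivial for $b>1$. Finally,
\[
\E X^{-1}=\frac{m}{2\tau^4(p-m-2)}\le\frac{2pm}{\sigma^4}.
\]
Half of the test examples carry $v_3$, so the risk is at least $\frac12(1-5\,\E X^{-1/2})\ge\frac12-4\sqrt{pm}/\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Let $E=\{v_1,v_2\}^\perp$. Let $Z$ have as rows the projections of the $x_j$ onto $E$, and let $w_E$ be the projection of $w$. By (F1), (F2) and $m\le p/25$, with probability at least $1-Ce^{-cm}$,
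\[
ZZ^\top\succeq\tfrac14\sigma^2I,\qquad \sum_j(v_1^\top x_j)^2\le2m\tau^2 .
\]
Work on this event. Let $w$ be a probe from (1) or (2). We may assume $L_T(w)\le1/2$, so that $|w_2|\le2$ and $\tau|w_1|\le1$. The vector $\pi$ with entries $\pi_j=w_1v_1^\top x_j+w_2v_2^\top x_j$ then has $|\pi|\le4\sqrt m$. Since $L_T(w)\ge\frac12-|w_3|$, it suffices to bound $w_3$.

Both objectives depend on $w_E$ only through $Zw_E$ and a nonnegative multiple of $|w_E|^2$. A least-norm minimizer therefore has $w_E=Z^\top a$ for some $a$. The entries of $Zv_3$ lie in $\{0,1\}$, so
\begin{equation}\label{eq:w3}
|w_3|\le\sqrt m\,|a|\le\min\Big\{\frac{2\sqrt m}{\sigma}|w_E|,\ \frac{4\sqrt m}{\sigma^2}|Zw_E|\Big\}.
\end{equation}

\textbf{(1)} The claim is trivial if $\sigma^2<m$, so assume $\sigma^2\ge m$. If $s\le1/2$, then
\[
\Lambda|w_E|^2\le F(w)\le F(v_1+v_2+v_3)\le3\Lambda+t^2\eta .
\]
Hence $|w_E|^2\le3+\eta/\tau^2$, and the first bound in \eqref{eq:w3} gives the claim.

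If $s>1/2$, use $F(w)\le F(0)=1$. The penalty gives $t|w_1-w_2|\le2$, so $t|w^\top\mu|\le2$. The residual term then gives $|\pi+Zw_E|\le8\sqrt m$. The second bound in \eqref{eq:w3} yields $|w_3|\le48m/\sigma^2\le48\sqrt m/\sigma$.

\textbf{(2)} Discard the examples with $\alpha_j=0$, which preserves the bounds above. If none remain, then $w_E=0$. Otherwise, minimizing over $w_E$ gives
\[
a=\big(ZZ^\top+\Lambda'\operatorname{diag}(\alpha_j)^{-1}\big)^{-1}(\mathbf 1-\pi),\qquad \Lambda'=\alpha_0(1+\eta)\tau^2+\lambda .
\]
Thus $|a|\le20\sqrt m/\sigma^2$ and $|w_3|\le20m/\sigma^2$.

\textbf{(3)} Choose a $d'$-dimensional subspace of $E$ containing the projection of $V$. It is independent of $v_3$, because the source law does not depend on $v_3$. The squared length $b$ of the projection of $v_3$ onto it has law $\mathrm{Beta}(\frac{d'}2,\frac{p-d'}2)$. For $w\in V$ we have $w_3^2\le b|w_E|^2$, so
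\[
L_T(w)\ge\frac12-w_3+\tau^2\frac{1-b}{b}w_3^2\ge\frac12-\frac{b}{4\tau^2(1-b)}.
\]
Now use $\E[b/(1-b)]=d'/(p-d'-2)\le2d'/p$.

\textbf{(4)} Consider the matrix that fixes $v_2,v_3$ and multiplies their orthogonal complement by $a>0$. It turns the target law into that of the model with noise level $a\sigma$. A target-only learner therefore has worst-case risk at least $\mathcal R(d,a\sigma,m)$. Since $m<p$, this tends to $1/2$ as $a\to\infty$.

For $\lambda=0$, the objective \eqref{eq:F} depends only on the scores $w^\top x$. Its minimizer is unique on the events used in Theorem~\ref{thm:main}(1) and (2). An invertible linear map therefore leaves its predictions unchanged. \qed

\subsection{Proof of Theorem \ref{thm:general}}

The following lemma is an application of the small-ball method \cite{km}. Put $a=1/(16K)$ and $c_*=a^2/64$.

\begin{lemma}\label{lem:sb}
Let $P$ be a fixed orthogonal projection whose kernel has dimension at most $c_*m-1$. With probability at least $1-e^{-c_*m}$, every $f(x)=w^\top x-\beta$ satisfies
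\[
c_*\,\E_Tf^2\le\frac1m\sum_jf(x_j)^2+\frac{\tr(PTP)}{m}|Pw|^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity, it suffices to treat the class $\mathcal F$ of functions with $\E_Tf^2=1$ and $\tr(PTP)|Pw|^2\le c_*m$.

Let $\Pi$ be the $L^2$ projection onto the affine functions with $Pw=0$. This space has dimension at most $c_*m$. Each $f$ decomposes as $f=\Pi f+(Pw)^\top\zeta$, where $\zeta=(1-\Pi)Px$ coordinatewise and $\E|\zeta|^2\le\tr(PTP)$. For independent uniform signs $e_j$, Cauchy--Schwarz on each part gives
\[
\E\sup_{f\in\mathcal F}\Big|\frac1m\sum_je_jf(x_j)\Big|\le2\sqrt{c_*}=\frac a4 .
\]

Let $\psi(u)=\min(|u|,\frac12)$. Paley--Zygmund gives $\Pr(|f|\ge\frac12)\ge1/(2K)$, so $\E\psi(f)\ge4a$. By symmetrization and contraction, the largest deviation over $\mathcal F$ of the empirical mean of $\psi(f)$ has expectation at most $a$. By bounded differences, it is at most $2a$ with probability at least $1-e^{-8a^2m}$. On that event, $m^{-1}\sum_jf(x_j)^2\ge4a^2\ge c_*$ throughout $\mathcal F$.
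\end{proof}

We prove the theorem for every minimizer of $F$, so we may change coordinates to make $S=I$. Let $c=c_*/2$. Let $P$ project onto the orthogonal complement of $\mu$ and the top $\lfloor cm\rfloor$ eigenvectors of $T$. We may assume $m\ge C$, so Lemma~\ref{lem:sb} applies to $P$.

We have $\tr(PTP)\le\sum_{i>cm}\rho_i$. Since $|\mu|\le1$, we also have $w^\top\Sigma w=|w|^2-(w^\top\mu)^2\ge|Pw|^2$. Applying the lemma to $f(x)=s\,\hat w^\top x-(1-t\,\hat w^\top\mu)$ gives
\[
\Lmix(\hat w)\lesssim\Big(1+\frac1m\sum_{i>cm}\rho_i\Big)F(\hat w).
\]
Let $w^*$ minimize $L_S+L_T$. By Chebyshev's inequality and the fourth-moment condition, $F(\hat w)\le F(w^*)\le2\Lmix(w^*)$ with probability at least $1-K/m$. Convexity gives $\Lmix\le tL_S+sL_T$. Combining these bounds with $L_T\le\Gamma\Lmix$ completes the proof. \qed

\end{document}
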